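# Split cuts, extended formulations, and the number of integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $n\ge1$ and $\varepsilon>0$, and let $N$ be a large power of 2. We give an explicit mixed-integer set of encoding length $(\log N)^{O(1)}$ with $n$ integer variables, each taking $N$ values. Every mixed-integer linear formulation of its convex hull with $n-1$ integer variables has at least $N^{n-\varepsilon}$ inequalities, even if those variables are unbounded. Complete enumeration needs $N^n(\log N)^{O(1)}$ inequalities and no integer variables, so for this set $n-1$ integer variables are hardly better than none. A polynomial-size formulation with $n-1$ general integer variables needs $(1-\varepsilon)\log_2N$ extra binary variables. The inequalities responsible are ordinary split cuts.

## 1. Reducing the number of integer variables

Dash, Dobbs, Günlük, Nowicki and Świrszcz [5] showed that each facet of a rational mixed-integer hull is a $t$-branch split cut, where $t$ depends only on the number $n$ of integer variables. Following Lenstra [13], they use two observations:

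1. The points cut off by one valid inequality project to a lattice-free set, which is flat.
2. A bounded number of splits therefore leaves a bounded number of problems with $n-1$ integer variables.

The flat direction depends on the inequality. We ask whether some reformulation can remove an integer variable for *all* inequalities at once.

## 2. Outline

We show that, for each fixed $n$, removing one integer variable can cost almost as much as enumerating all $n$.

- Hildebrand, Oertel and Weismantel [10] showed that a hull with one integer variable can have exponentially many facets. They noted that their example might still have a small extended formulation.
- Hildebrand, Weismantel and Zenklusen [11] and Cevallos, Weltge and Zenklusen [3] bounded the number of integer variables in small formulations of combinatorial polytopes. For example, matchings on $k$ nodes need $\Omega(k/\log k)$ of them, and $O(k)$ suffice. See also [17].
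- Those bounds concern a growing number of integer variables. We know of no earlier separation between $n-1$ and $n$ for a fixed $n\ge2$.

Part I shows that $n-1$ integer variables are of almost no use for inequalities that are tight at $n$ random vertices.

Part II constructs split cuts that are tight at $n$ random vertices and are hard for linear programs. It builds on three known ideas:

- the iterated amplification of Sherali–Adams coefficients by Göös et al. [6];
- the approximation of rectangles by conjunctions [7, 8, 12];
- the evaluation of counting polynomials at infeasible counts, as in Grigoriev [9].

## 3. Introduction

A set $F$ has a **description with $q$ integer variables and $M$ inequalities** if
$$F=\pi\big(R\cap(\mathbb Z^q\times\mathbb R^{q'})\big),$$
where $\pi$ is affine and $R$ is a polyhedron given by $M$ inequalities and any number of equations. The data are arbitrary reals and $q'$ is unrestricted. As in [3], we call this a **formulation** of $\operatorname{conv}(F)$.

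Let $Q_s$ be the triangle relaxation of the Boolean quadric polytope. It has $s$ variables $x_i$, variables $X_{ij}=X_{ji}$ for $i\ne j$, and the constraints
$$0\le X_{ij}\le x_i,\qquad x_i+x_j-X_{ij}\le1,$$
$$X_{ij}+X_{ik}-X_{jk}\le x_i,\qquad x_i+x_j+x_k-X_{ij}-X_{ik}-X_{jk}\le1$$
for distinct $i,j,k$. To *linearize* a quadratic polynomial, replace $x_i^2$ by $x_i$ and $x_ix_j$ by $X_{ij}$.

**Fact (Padberg [15]).** $Q_3$ is the convex hull of its 0/1 points. Hence, if a quadratic in at most three variables is nonnegative at 0/1 points, its linearization is nonnegative on $Q_s$.

Let $N=2^\ell$. Name $n\ell$ of the $x$-variables $x_{i,r}$, with $1\le i\le n$ and $0\le r<\ell$. Our set is
$$P=\Big\{(z,x,X)\in\mathbb Z^n\times Q_s:\ z_i=\sum_{r=0}^{\ell-1}2^rx_{i,r}\ \text{ for } i=1,\dots,n\Big\}.$$
The variables $x$ and $X$ are continuous. Let $P^{LP}$ be the continuous relaxation, and let $B$ be the set of the $2^s$ points of $P$ with $x\in\{0,1\}^s$. These points are vertices of $\operatorname{conv}(P)$.

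A **split cut** is an inequality valid for both $P^{LP}\cap\{a^Tz\le a_0\}$ and $P^{LP}\cap\{a^Tz\ge a_0+1\}$, for some integral $a,a_0$.

The polytope $\operatorname{conv}(P)$ has two evident formulations:

- $n$ integer variables and $O(s^3)$ inequalities;
- no integer variables and $O(N^ns^3)$ inequalities, by Balas's theorem [1] applied to the $N^n$ values of $z$.

**Question.** What can be done with $n-1$ integer variables?

**Theorem 1.** *For every $n\ge1$ and $\varepsilon\in(0,1]$ there are $\kappa$ and $\ell_0$ such that the following holds for all $\ell\ge\ell_0$ and $s\ge\ell^\kappa$. Let $F$ have a description with at most $n-1$ integer variables and $M$ inequalities. Suppose that $F$ satisfies every split cut for $P$ and contains a fraction $\delta$ of $B$. Then*
$$M+1\ \ge\ \delta^nN^{n-\varepsilon}.$$

**Corollary 2.** *Let the parameters be as in Theorem 1.*

1. *A formulation of $\operatorname{conv}(P)$ with $n-1$ integer variables and $M$ inequalities has $M+1\ge N^{n-\varepsilon}$.*
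2. *Suppose $\operatorname{conv}(P)=\operatorname{conv}(F_1\cup\dots\cup F_T)$, where each $F_i$ has a description with $n-1$ integer variables and $M$ inequalities. Then $T^n(M+1)\ge N^{n-\varepsilon}$.*
3. *A formulation with $n-1$ general integer variables, $b$ further binary variables and $M$ inequalities has $2^{bn}(M+1)\ge N^{n-\varepsilon}$.*

**Proof.** In part 2, each $F_i$ lies in $\operatorname{conv}(P)$, and each vertex lies in some $F_i$. So Theorem 1 applies to one of them with $\delta\ge1/T$. Part 1 is the case $T=1$. For part 3, fix the binary variables in all $2^b$ ways. ∎

For $s=\lceil\ell^\kappa\rceil$, the encoding length of $P$ is polynomial in $\ell$, and Lenstra's algorithm optimizes over $P$ in polynomial time. The bound in part 1 is exponential in $\ell$.

Polynomial size is attained in part 2 with $T=N$, by fixing $z_n$. It is attained in part 3 with $b=\ell$, by expanding $z_n$ in new binary variables. Both constructions are therefore nearly optimal.

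# Part I. What can $n-1$ integer variables do?

The *density* of a subset of a finite set is its uniform probability. Let $G=\{0,\dots,N-1\}^n$ and $h=(n+1)\ell$. Asymptotic notation refers to $\ell\to\infty$ with $n$ and $\varepsilon$ fixed.

## 4. Inequalities that are tight at $n$ points

Averaging points of one residue class is a familiar device [4, 14]. We use it to transfer validity to a linear relaxation.

**Lemma 3.** *Let $F$ have a description with $q\le n-1$ integer variables and $M$ inequalities, and let $V\subseteq F$ be finite and nonempty. There are a set $\Omega\subseteq V$ with $|\Omega|\ge(2n^2)^{-n}|V|$ and a polyhedron $R'\supseteq\Omega$ with the following properties.*

1. *$R'$ has a description with no integer variables and $M$ inequalities.*
2. *For at least half of the tuples $(v_1,\dots,v_n)\in\Omega^n$, every inequality that is valid for $F$ and tight at $v_1,\dots,v_n$ is valid for $R'$.*

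**Proof.**

- For each $v\in V$ choose a preimage $\hat v\in R$ whose first $q$ coordinates $\zeta(v)$ are integral.
- Start with the set $\Omega$ of those $v$ for which $\zeta(v)$ lies in the most frequent residue class modulo $n$.
- If a proper affine subspace of $\operatorname{aff}\zeta(\Omega)$ contains $\zeta(v)$ for at least a fraction $1/(2n)$ of the $v\in\Omega$, keep only those $v$, and repeat. This happens at most $q$ times, which gives the bound on $|\Omega|$.
- Put $H=\operatorname{aff}\zeta(\Omega)$ and $R'=\pi(R\cap(H\times\mathbb R^{q'}))$.
- Draw $v_1,\dots,v_n$ independently from $\Omega$. While the $\zeta(v_j)$ drawn so far do not span $H$, the next one falls in their affine hull with probability less than $1/(2n)$. Since $\dim H\le n-1$, the $n$ points span $H$ with probability at least $1/2$.

Fix a spanning tuple. Let $g$ be an affine function that is nonnegative on $F$ and zero at each $v_j$. Take $u\in R$ whose first $q$ coordinates lie in $H$, and write those coordinates as $\sum_j\theta_j\zeta(v_j)$ with $\sum_j\theta_j=1$. For small $t>0$, the point
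$$u'=\frac1n\sum_j\hat v_j+t\Big(u-\sum_j\theta_j\hat v_j\Big)$$
is a convex combination of points of $R$. Its first $q$ coordinates are $\frac1n\sum_j\zeta(v_j)$, which is integral. Hence $0\le g(\pi u')=t\,g(\pi u)$. ∎

## 5. Hyperplanes spanned by grid points

Any $n$ points of $G$ lie on a lattice hyperplane, which is the boundary of a split set. We need many such hyperplanes to be parallel.

**Lemma 4.** *Let a set of affinely independent $n$-tuples have density $\gamma>0$ in $G^n$. There is a primitive $a\in\mathbb Z^n$ with $\|a\|_\infty\le(n-1)!\,N^{n-1}$ such that these tuples span at least $c_n\gamma N^n/\ell$ distinct hyperplanes with normal $a$. Here $c_n>0$ depends only on $n$.*

**Proof.** The case $n=1$ is trivial, so let $n\ge2$. Consider a hyperplane spanned by points of $G$, with primitive normal $a$.

- Triangulate the convex hull of its grid points, using all of them as vertices. Project along a coordinate $i$ with $|a_i|=\|a\|_\infty$.
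- The cofactor vector of the edges at a vertex of each simplex is a nonzero integer multiple of $a$. So each projected simplex has volume at least $\|a\|_\infty/(n-1)!$.
- The projected simplices have disjoint interiors in $[0,N]^{n-1}$. This gives the bound on $\|a\|_\infty$. It also shows that the hyperplane contains at most $n!\,N^{n-1}/\|a\|_\infty$ points of $G$.

If each direction has at most $U$ spanned hyperplanes, then
$$\gamma N^{n^2}\le U\sum_a\Big(\frac{n!\,N^{n-1}}{\|a\|_\infty}\Big)^n=O\big(U\ell N^{n^2-n}\big),$$
because $O(j^{n-1})$ integer vectors have norm $j$. ∎

## 6. Tables and pointers

Arrange $pm$ further $x$-variables in a $p\times m$ **table** $y$, and fix 0/1 values for all remaining $x$-variables. A point of $B$ with these values is then a pair $(z,y)\in G\times\{0,1\}^{p\times m}$. A **pointer** $\alpha\in[m]^p$ selects one entry per row:
$$y_\alpha=(y_{1,\alpha_1},\dots,y_{p,\alpha_p}).$$

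**Lemma 5.** *Let $Y$ be a set of $n$-tuples of tables of density at least $2^{-h}$, and let $\omega^1,\dots,\omega^n\in\{0,1\}^p$. Suppose $m\ge2^{2n+2}p\,(h+(n+1)p)$. Then for at least half of the pointers $\alpha$, some $(y^1,\dots,y^n)\in Y$ has $y^j_\alpha=\omega^j$ for all $j$.*

**Proof.** View a tuple as one table with entries in $\{0,1\}^n$. Choose $\alpha_1,\alpha_2,\dots$ at random, and after each choice keep only the tuples that have the required entry. Call a column *bad* at a given step if choosing it would keep less than a fraction $2^{-n-1}$ of the current set.

- Until a bad column is chosen, the current set has density at least $2^{-h-(n+1)p}$.
- By Pinsker's inequality, the entry in a bad column has relative entropy at least $2^{-2n-1}$ with respect to the uniform distribution.
- Relative entropy with respect to a product measure is superadditive. So at most $2^{2n+1}(h+(n+1)p)$ columns are bad at each step.

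A union bound over the $p$ rows finishes the proof. ∎

## 7. Combining the lemmas

Part II proves the following statement. For a nonzero $a\in\mathbb Z^n$ with $\|a\|_\infty\le(n-1)!\,N^{n-1}$, put
$$w(z)=a^Tz-\min_{z'\in G}a^Tz'.$$
For large $\ell$ we have $0\le w(z)<2^h$ on $G$.

**Proposition 6.** *Fix $n$ and $\varepsilon\in(0,1]$, and let $\ell$ be large. There are integers $p\ge h$ and $m\ge p^{16}$, depending only on $n,\varepsilon,\ell$ and polynomial in $\ell$, with the following property. If $s\ge n\ell+pm$, then for every $a$ as above there are split cuts*
$$S_{k,\alpha}\ge0\qquad(0\le k<2^h,\ \alpha\in[m]^p)$$
*such that:*

1. *For each $z\in G$ there is $\omega(z)\in\{0,1\}^p$ with $S_{w(z),\alpha}(z,y)=0$ whenever $y_\alpha=\omega(z)$.*
2. *Let $w$ be injective on a nonempty set $Z\subseteq G$. For $z\in Z$, let $Y_z$ be a set of tables of density $2^{-h}$. For $k\in w(Z)$, let $A_k$ be a set of pointers of density at least $1/2$. Suppose a polyhedron contains all $(z,y)$ with $y\in Y_z$ and satisfies all cuts $S_{k,\alpha}\ge0$ with $\alpha\in A_k$. If it has a description with no integer variables and $M$ inequalities, then $M+1\ge|Z|\,N^{-2\varepsilon/3}$.*

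**Proof of Theorem 1.** Choose $\kappa$ with $\ell^\kappa\ge n\ell+pm$. We may assume $\delta\ge1/N$, since otherwise the bound is trivial.

- Fix the unused $x$-variables so that $F$ contains at least a fraction $\delta$ of the pairs $(z,y)$. Lemma 3, applied to those pairs, gives $R'$ and a set $\Omega$ of density $\theta\ge(2n^2)^{-n}\delta$.
- Call a tuple in $\Omega^n$ *good* if it has property 2 of Lemma 3 and its $z$-parts are affinely independent. A flat of dimension at most $n-2$ has density at most $N^{-2}$ in $G$. So independence fails for at most a fraction $nN^{-2}/\theta=o(1)$ of $\Omega^n$. Good tuples thus have density at least $\theta^n/4$ among all tuples of pairs.
- Call $(z^1,\dots,z^n)$ *rich* if the tuples of tables completing it to a good tuple have density at least $\theta^n/8$. Rich tuples have density at least $\theta^n/8$ in $G^n$. Also $\theta^n/8\ge2^{-h}$ for large $\ell$.
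- Apply Lemma 4 to the rich tuples. It gives a normal $a$ and at least $c_n\theta^nN^n/(8\ell)$ parallel hyperplanes. Choose one rich tuple on each, and let $Z$ consist of the first members of these tuples.

Let $z\in Z$ have the tuple $(z^1,\dots,z^n)$, and put $k=w(z)$. The set $\{y:(z,y)\in\Omega\}$ has density at least $2^{-h}$. Let $Y_z$ be a subset of density exactly $2^{-h}$.

Apply Lemma 5 with $\omega^j=\omega(z^j)$. For at least half of the pointers $\alpha$, the cut $S_{k,\alpha}\ge0$ is tight at all members of a good tuple. It is valid for $F$, so it is valid for $R'$. Let $A_k$ be the set of these pointers.

Part 2 of Proposition 6, applied to $R'$, gives
$$M+1\ge\frac{c_n\theta^nN^n}{8\ell}\,N^{-2\varepsilon/3}\ge\delta^nN^{n-\varepsilon}$$
for all $\ell\ge\ell_0(n,\varepsilon)$. ∎

# Part II. How hard are split cuts?

We now prove Proposition 6. The parameters are
$$d=4h,\qquad D=2d,\qquad\lambda=D+2,\qquad K=6\lambda^2,\qquad\rho=2/\lambda,\qquad\varphi=2^{-h}.$$
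Let $L$ be the least integer with $\rho^L\le2^{-4h}$, and put $\tau=\rho^L$. Then $L=O(h/\log h)$, so for large $\ell$,
$$\lambda^L\tau=2^L=N^{o(1)},\qquad2^{-5h}\le\tau\le2^{-4h},\qquad2^{4h}\le\lambda^L\le2^{5h}.\tag{1}$$

## 8. How to construct the cuts

We describe a computation on **hidden bits** $\omega\in\{0,1\}^p$. A **local equation** has the form $u=u'+u''$. Each of its three entries is a hidden bit, a constant 0 or 1, a variable $x_{i,r}$, or a complement $1-x_{i,r}$. Its **residual** is $\Delta=u-u'-u''$.

**Computing $w$.** The function $w$ is a sum of $n\ell$ terms, each equal to $|a_i|2^r$ times $x_{i,r}$ or its complement. Add these terms one at a time with $h$-bit ripple-carry adders, whose first and last carries are the constant 0.

A half adder $u+u'=\sigma+2c$ is expressed by the local equations
$$u=c+o,\qquad u'=c+o',\qquad\sigma=o+o'.$$
A full adder consists of two half adders and one local equation adding their carries.

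All wires are hidden bits, including the outputs $w_0,\dots,w_{h-1}$. Each $z\in G$ determines a solution. The expression $w-\sum_r2^rw_r$ is a linear combination of the residuals, with coefficients of absolute value at most $2^h$.

**Subtracting.** Let $k_r$ be the binary digits of $k$. Consider the equations
$$\begin{aligned}b_j+c_j&=e_j+\lambda c_{j+1}&&(0\le j<L),\\ b_{L+r}+c_{L+r}+w_r&=k_r+2c_{L+r+1}&&(0\le r<h),\end{aligned}\tag{2}$$
with the constants $c_0=1$ and $c_{L+h}=0$. Each of the other quantities $b_j,c_j,e_j$ is a **count**: the sum of its own block of $K$ hidden bits.

When all $e_j$ vanish, (2) is the subtraction $k-w-\lambda^{-L}$, with digits $b_j$ and borrows $c_j$.

**Checking (2) locally.** Each equation in (2) says that two lists of bits have the same sum, where a block may be repeated in a list. Pad both lists with zeros to length $W=(\lambda+1)K$.

A **crossbar** consists of hidden bits $u_{ij},\mathrm{row}_{ij},\mathrm{col}_{ij}$ for $i,j\in[W]$, with the local equations
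$$\mathrm{row}_{ij}=\mathrm{row}_{i,j-1}+u_{ij},\qquad\mathrm{col}_{ij}=\mathrm{col}_{i-1,j}+u_{ij},$$
where $\mathrm{row}_{i0}=\mathrm{col}_{0j}=0$. Its inputs are the bits $\mathrm{row}_{iW}$, and its outputs are the bits $\mathrm{col}_{Wj}$.

For each equation in (2), put $D+1$ crossbars in series. Further local equations identify the left list with the first inputs, each set of outputs with the next inputs, and the last outputs with the right list. The difference between the two sides of the equation is then a $\pm1$ combination of these residuals.

The total number $p$ of hidden bits does not depend on $a$ or $k$, and $d\le p=O(h^8)$. Put
$$m=\big\lceil(4p)^{8(n+1)/\varepsilon}\big\rceil.$$

**The cuts.** Given a pointer $\alpha$, substitute $\omega=y_\alpha$. Let $E$ be the linearization of
$$\sum_{j<L}\lambda^je_j+2^h\lambda^L\sum_\Delta\Delta^2,$$
where $\Delta$ runs over all residuals. Define
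$$\boxed{S_{k,\alpha}=E+k-w(z)-1.}$$

**Lemma 7.** *The inequality $S_{k,\alpha}\ge0$ is a split cut.*

**Proof.**

- Residuals are integers at 0/1 points. By the Fact, the linearization of $\Delta^2$ is at least $|\Delta|$ on $P^{LP}$. In particular, $E\ge0$.
- Take right side minus left side in (2), with weights $\lambda^j$ and $\lambda^L2^r$. The borrows telescope. Together with the adder identity, this shows that
$$\sum_{j<L}\lambda^je_j+\lambda^L(k-w)-1-\sum_{j<L}\lambda^jb_j-\lambda^L\sum_r2^rb_{L+r}$$
is a combination of residuals with coefficients of absolute value at most $2^h\lambda^L$.
- Counts are nonnegative, so $E+\lambda^L(k-w)\ge1$ on $P^{LP}$.

If $w\le k-1$, the cut follows from $E\ge0$. If $w\ge k$, it follows from $E\ge1+\lambda^L(w-k)\ge1+w-k$. ∎

At a point $(z,y)$, the value of $S_{k,\alpha}$ depends only on $z$, $k$ and $\omega=y_\alpha$. We denote it by $S_{zk}(\omega)$. It lies between 0 and $2^{O(h)}$.

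## 9. How to construct the signed measure

Let $v$ be a vector of counts in $\{0,\dots,K\}$ that solves (2) for given $z$ and $k$. Define a distribution $\mu_{z,k,v}$ on the hidden bits as follows.

- The adder bits take the values determined by $z$.
- The blocks are independent and uniform, subject to having the counts $v$.
- Independently for each equation in (2), choose $D+1$ permutations of $[W]$ uniformly, subject to their composition carrying the left list to the right list.
- Each crossbar routes its inputs by its own permutation. That is, $u_{ij}=1$ exactly when input $i$ equals 1 and is sent to $j$.

All local equations hold on the support of this distribution.

A **conjunction** is the indicator that at most $D$ specified hidden bits take specified values. Write $(t)_i=t(t-1)\cdots(t-i+1)$. A **counting polynomial** is a product over the blocks $\iota$,
$$\Psi(v)=\prod_\iota\frac{(v_\iota)_{p_\iota}\,(K-v_\iota)_{q_\iota}}{(K)_{p_\iota+q_\iota}},\qquad\sum_\iota(p_\iota+q_\iota)\le D.$$
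For counts in $\{0,\dots,K\}$, this is the probability that $p_\iota$ given bits of each block are 1 and $q_\iota$ others are 0.

**Lemma 8.** *For each conjunction $C$ there are 0/1 functions $\phi_i,\psi_i$, counting polynomials $\Psi_i$, and weights $\theta_i\ge0$ of sum at most 1 such that, for all $z,k$ and all solutions $v$,*
$$\mu_{z,k,v}(C)=\sum_i\theta_i\,\phi_i(z)\,\psi_i(k)\,\Psi_i(v).$$

**Proof.**

- In each series of $D+1$ crossbars, choose one that contains no bit of $C$.
- Every choice of the other $D$ permutations has the same number of completions. So those permutations are uniform and independent, whatever $z$, $k$ and the blocks are.
- Fix them. Each crossbar bit before the chosen crossbar is then 0 or a specified entry of the left list. Each one after it is 0 or a specified entry of the right list.

So $C$ either becomes impossible, or becomes a condition on $z$, a condition on $k$, and a condition on at most $D$ block bits. Average over the fixed permutations. ∎

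We use two kinds of solutions.

- For $k=w(z)$, $0\le j<L$ and $0\le t\le D+1$, let $v^{j,t}$ have
$$c_1=\dots=c_j=1,\qquad b_0=\dots=b_{j-1}=\lambda-1,\qquad b_j=t,\qquad e_j=t+1,$$
with all other counts zero. Here $S_{zk}=\lambda^j(t+1)-1$.
- For $k>w(z)$, let $v^{zk}$ have $c_1=\dots=c_L=1$, $b_0=\dots=b_{L-1}=\lambda-1$, and all $e_j=0$. Its remaining counts are the binary digits and borrows of $k-w(z)-1$. Here $S_{zk}=k-w(z)-1$. Call this distribution $\mu_{zk}$.

For $v^{0,0}$ the slack is zero. Any point in the support of its distribution serves as $\omega(z)$, which **proves part 1 of Proposition 6**.

We next extrapolate to $t=-1$, where the slack would be $-1$. Every polynomial $f$ of degree at most $D+1$ satisfies
$$f(-1)=\sum_{t=0}^{D+1}(-1)^t\binom{D+2}{t+1}f(t).$$
Accordingly, define the signed measure
$$\nu_z=\sum_{j<L}\rho^j\sum_{t=0}^{D+1}(-1)^t\binom{D+2}{t+1}\,\mu_{z,w(z),v^{j,t}}.$$
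It has total variation at most $2^{D+3}$, and $\nu_z(1)\ge1$.

Put $\nu(\Psi)=\sum_{j<L}\rho^j\Psi(v^{j,-1})$. For every conjunction $C$, Lemma 8 gives
$$\nu_z(C)=\sum_i\theta_i\phi_i(z)\psi_i(w(z))\,\nu(\Psi_i),\qquad\nu_z(S_{z,w(z)}\,C)=-\nu_z(C).\tag{3}$$
The second identity holds because $(t+1)\Psi(v^{j,t})$ has degree at most $D+1$ in $t$ and vanishes at $t=-1$.

**Lemma 9.** *Let $v$ have entries in $\{0,\dots,\lambda\}$, with $c_1=\dots=c_{L-1}=1$ and $b_0=\dots=b_{L-1}=\lambda-1$. Then $\nu(\Psi)\ge-\tau\Psi(v)\ge-\tau$ for every counting polynomial $\Psi$.*

**Proof.** Put $u^j=v^{j,-1}$ for $j<L$, and put $u^L=v$. Suppose $\Psi(u^j)<0$. Then $j<L$, the exponent $i=p_{b_j}$ is positive, and $p_\iota=0$ for every block with $u^j_\iota=0$. Compare the factors of $\Psi(u^j)$ and $\Psi(u^{j+1})$.

- Blocks with a positive count in $u^j$ keep that count.
- The factor $(-1)_i$, of absolute value $i!$, becomes $(\lambda-1)_i$. This is at least $(\lambda-1)\,i!$, since $1\le i\le\lambda-2$.
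- The terms $(K-v_\iota)_{q_\iota}$ contain at most $D$ linear factors. Each is multiplied by at least $(K-\lambda-D)/(K+1)\ge1-1/(3\lambda)$.

Therefore
$$\Psi(u^{j+1})\ge\tfrac23(\lambda-1)|\Psi(u^j)|\ge|\Psi(u^j)|/\rho.$$
So each negative term of $\sum_{j=0}^L\rho^j\Psi(u^j)$ is outweighed by the next term, and the sum is nonnegative. ∎

In particular, $\nu_z(C)\ge-\tau$ for every conjunction.

Now fix $Z$ as in Proposition 6 and put $U=|Z|\le2^h$. From here on, $z$ ranges over $Z$ and $k$ ranges over $w(Z)$. For a family of functions $H=(H_{zk}(\omega))$, define
$$\Lambda(H)=\sum_z\nu_z(H_{z,w(z)})+3\tau\sum_{w(z)<k}\mu_{zk}(H_{zk}).$$
This signed measure has total variation at most $U2^{D+4}$. On its support, $S<\lambda^L$.

**Lemma 10.** *Let $H_{zk}=\xi(z,k)f(z)g(k)\,C$, where $C$ is a conjunction, $\frac12\le\xi\le\frac32$, $0\le f\le\varphi$ and $g\ge0$. Then*
$$\Lambda(H)\ge-\tfrac32\tau\varphi\max_kg(k).$$

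**Proof.** All nonnegative $f,g$ satisfy
$$\sum_zf(z)g(w(z))\le\max f\cdot\max g+\sum_{w(z)<k}f(z)g(k).\tag{4}$$
For 0/1 functions, take the largest $k^*$ with $g(k^*)=1$. Each nonzero term on the left with $w(z)\ne k^*$ is matched by the pair $(z,k^*)$. Integrating over level sets gives the general case.

By Lemma 8 it suffices to treat one index $i$, absorbing $\phi_i$ into $f$ and $\psi_i$ into $g$. If $\nu(\Psi_i)\ge0$, the contribution is nonnegative. Otherwise write $\nu(\Psi_i)=-u$. Lemma 9 gives $u\le\tau$ and $\tau\Psi_i(v^{zk})\ge u$. The contribution is then at least
$$-\tfrac32u\Big(\sum_zf(z)g(w(z))-\sum_{w(z)<k}f(z)g(k)\Big),$$
and (4) applies. ∎

## 10. Rectangles as sums of conjunctions

A **rectangle** consists of sets $Y_z$ of tables and sets $A_k$ of pointers. For uniform $y$ and $\alpha$, put
$$\Phi_{zk}(\omega)=\Pr[\,y\in Y_z,\ \alpha\in A_k\mid y_\alpha=\omega\,].$$
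The next lemma is a variant of the approximations in [7, 12], and uses the partition from [8]. We prove it because we need to track the dependence on $z$ and $k$.

**Lemma 11.** *Suppose every $Y_z$ has density at most $\varphi$. Then $\Phi$ differs pointwise by at most $3\cdot16^{-d}$ from a sum*
$$\tilde\Phi_{zk}=\sum_\sigma\xi_\sigma(z,k)f_\sigma(z)g_\sigma(k)\,C_\sigma$$
*of terms as in Lemma 10. The terms can be assigned levels $i=0,1,\dots$ so that:*

1. *For each $k$, we have $\sum_{\text{level }i}g_\sigma(k)\le3m^{-i/4}$.*
2. *We have $\sum_{\text{level }i}\max_kg_\sigma(k)\le3(4p)^i$.*
3. *The sum $\Theta_{zk}=\sum_{\text{level }0}f_\sigma(z)g_\sigma(k)C_\sigma$ does not depend on $\omega$, and*
$$\Theta_{zk}\ge\operatorname{dens}(Y_z)\big(\operatorname{dens}(A_k)-m^{-1/2}\big).$$

**Proof.** *Partitioning the pointers.* Repeat the following step until $A_k$ is exhausted. Choose an inclusion-maximal $I\subseteq[p]$ for which some $\beta\in[m]^I$ equals $\alpha_I$ on at least a fraction $m^{-|I|/2}$ of the remaining set. The empty set always qualifies. Remove the remaining pointers with $\alpha_I=\beta$ as one piece.

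Each label $(I,\beta)$ occurs at most once. Let $g_{I,\beta}(k)\le m^{-|I|}$ be the density of its piece, or zero if it does not occur. We record two properties.

- Within a piece, for nonempty $J$ disjoint from $I$, each value of $\alpha_J$ has probability at most $m^{-|J|/2}$. This follows from maximality.
- We have $\sum_{|I|\ge i}g_{I,\beta}(k)\le m^{-i/2}$. Indeed, just before the first such piece is removed, the remaining set has density at most $m^{|I|/2}m^{-|I|}$.

*Expanding one piece.* Fix a piece and the values $\omega_I$. Let $\mathbf 1_Y$ be the indicator of $Y_z$, restricted to the tables whose entries at $(I,\beta)$ equal $\omega_I$. Write $\chi_J(\omega)=\prod_{i\in J}(-1)^{\omega_i}$. The piece contributes
$$g_{I,\beta}(k)\sum_{J\subseteq[p]\setminus I}q_J\chi_J(\omega)$$
to $\Phi_{zk}(\omega)$, where
$$q_J=\mathbb E_y[\mathbf 1_YT_J],\qquad T_J(y)=\mathbb E_{\alpha\in\text{piece}}\,\chi_J(y_\alpha).$$

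The polynomial $T_J$ has degree $|J|$, and $\|T_J\|_2^2\le m^{-|J|/2}$ by the first property. Bonami's inequality [2] states that $\|T\|_r\le(r-1)^{\deg T/2}\|T\|_2$ for $r\ge2$ on the uniform discrete cube.

Put $f=\max(q_\emptyset,16^{-d})$. This number does not depend on $k$, and $f\le\min(1,2^{|I|}\varphi)$. Hölder's inequality with $r=4d$ gives
$$|q_J|\le f^{1-1/(4d)}\big(\sqrt{4d}\;m^{-1/4}\big)^{|J|}\le2f\,(16p)^{-|J|}.\tag{5}$$

Now drop the pieces with $|I|>d$, drop the terms with $|J|>d$, and replace $q_\emptyset$ by $f$. Each of these three changes costs at most $16^{-d}$ in total.

*Making the terms nonnegative.* On the sets $J\subseteq[p]\setminus I$ with $|J|\le d$, take probabilities $u_J$ proportional to $(2p)^{-|J|}$. The normalizing sum lies in $[1,2]$. Hence (5) gives $|q_J|\le fu_J/2$ for $J\ne\emptyset$, and
$$f+\sum_{J\ne\emptyset}q_J\chi_J(\omega)=\sum_Jfu_J\,\xi_J(\omega_J)\qquad\text{with }\tfrac12\le\xi_J\le\tfrac32.$$

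Index the terms by $\sigma=(I,\beta,J,\gamma)$, where $\gamma\in\{0,1\}^{I\cup J}$, and give $\sigma$ the level $|I|$. Set
$$C_\sigma=\mathbf 1[\omega_{I\cup J}=\gamma],\qquad f_\sigma=2^{-|I|}f,\qquad g_\sigma=2^{|I|}u_J\,g_{I,\beta}.$$
For fixed $(I,\beta)$, the sum of the $g_\sigma$ is at most
$$4^{|I|}(1+1/p)^p\,g_{I,\beta}\le3\cdot4^{|I|}g_{I,\beta}.$$
The two bounds on $g_{I,\beta}$ now give claims 1 and 2. At level 0 we have $\Theta_{zk}=f\,g_\emptyset(k)$, which gives claim 3. ∎

By (1), the effect of the approximation error on $\Lambda$ is at most
$$3\cdot16^{-d}\,U2^{D+4}=48U2^{-8h}\le\tau\varphi.\tag{6}$$

**Lemma 12.** *If every $Y_z$ has density at most $\varphi$, then $\Lambda(\Phi)\ge-20\,\tau\varphi N^{\varepsilon/2}$.*

**Proof.** Let $i_0=\lfloor4h/\log_2m\rfloor$. Then $(4p)^{i_0}\le N^{\varepsilon/2}$ by the choice of $m$, and $Um^{-(i_0+1)/4}\le1$.

Use claim 2 of Lemma 11 for the levels up to $i_0$. For higher levels, use claim 1 summed over $k$. This gives
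$$\sum_\sigma\max_kg_\sigma(k)\le\sum_{i\le i_0}3(4p)^i+\sum_{i>i_0}3Um^{-i/4}\le6N^{\varepsilon/2}+6.$$
Apply Lemma 10 to each term and add the error (6). ∎

## 11. Combining the two estimates

**Proof of part 2 of Proposition 6.** We use the hyperplane separation method, due to Fiorini and described in [16].

Let $\mathbf S$ be the matrix with rows $(z,y)$ and columns $(k,\alpha)$ whose entry is $S_{zk}(y_\alpha)$ if $y\in Y_z$ and $\alpha\in A_k$, and zero otherwise. Apply $\Lambda$ to such a matrix by first averaging its entries conditionally on $y_\alpha=\omega$.

*The value $\Lambda(\mathbf S)$ is negative.* Let $\Phi$ belong to the rectangle $(Y_z),(A_k)$, so that $\Lambda(\mathbf S)=\Lambda(S\Phi)$.

- The pairs with $w(z)<k$ contribute at most $3\tau U^22^h=o(U\varphi)$.
- On the pairs with $k=w(z)$, replacing $\Phi$ by $\tilde\Phi$ costs at most $48\lambda^LU2^{-8h}=o(U\varphi)$.
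- For these pairs, (3) gives $\nu_z(S_{zk}\tilde\Phi_{zk})=-\nu_z(\tilde\Phi_{zk})$.
- Since $\nu_z(C_\sigma)\ge-\tau$ and $\sum_\sigma g_\sigma(k)\le6$, claim 3 of Lemma 11 gives
$$\nu_z(\tilde\Phi_{zk})\ge\tfrac12\Theta_{zk}\,\nu_z(1)-9\tau\varphi\ge\varphi/8-9\tau\varphi.$$

Hence, for large $\ell$,
$$\Lambda(\mathbf S)\le-U\varphi/10.\tag{7}$$

*Each rank-one term contributes little.* By Farkas' lemma, as in Yannakakis [18], $\mathbf S$ is a sum of at most $M+1$ nonzero matrices $f\otimes g$ with $f,g\ge0$. Scale one of them so that $\max f=1$. Then $g\le S_{\max}$, for a bound $S_{\max}=2^{O(h)}$ that we may take to exceed $\lambda^L$. Write
$$f\otimes g=\int_0^1\!\!\int_0^{S_{\max}}\mathbf 1[f>u]\otimes\mathbf 1[g>t]\;dt\,du.$$

- Each rectangle in the integral uses only rows with $y\in Y_z$, so Lemma 12 applies to it.
- If $ut\ge\lambda^L$, then $S>\lambda^L$ on the rectangle, which therefore misses the support of $\Lambda$.
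- The remaining pairs $(u,t)$ have area $\lambda^L(1+\ln(S_{\max}/\lambda^L))=O(h\lambda^L)$.

Using $\lambda^L\tau=2^L$, we obtain
$$\Lambda(f\otimes g)\ge-O\big(h\,2^L\varphi N^{\varepsilon/2}\big).\tag{8}$$

Comparing (7) with the sum of (8) over all terms gives
$$M+1\ \ge\ \frac{U}{O(h\,2^LN^{\varepsilon/2})}\ \ge\ UN^{-2\varepsilon/3}$$
for large $\ell$, because $h2^L=N^{o(1)}$. ∎

This completes the proof of Theorem 1.

## 12. What is not covered?

- The number $n$ is fixed, and $\kappa$ depends on $n$ and $\varepsilon$.
- Lemma 3 uses exact tightness, so Theorem 1 does not address formulations that satisfy the split cuts only approximately.
- The proof of Lemma 3 needs only that $R$ is convex, but Part II uses polyhedrality. We do not prove a bound for mixed-integer semidefinite formulations.
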